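# When Does the Network Help Neural Thompson Sampling?

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural Thompson Sampling (NeuralTS) adds independent Gaussian noise to a network's predictions, with a variance computed from neural tangent features. We ask what its regret is on a given instance, and bound it from both sides for an arbitrary sequence of contexts. For a fixed number of arms, the regret equals the cost of an offline problem that involves only the gaps and the distances between contexts, up to logarithmic factors in its value and in the exploration scale. We also show that a simple nearest-neighbor rule competes with this offline cost. Consequently, under its theoretical tuning, NeuralTS does not beat that rule on any instance by more than a constant factor and an additive logarithm. The constant depends only on the number of arms and the ratio of reward norm to noise level. With much smaller exploration variance, NeuralTS can be polynomially better.

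## 1 Introduction

Neural networks are used in contextual bandits in the hope that a reward observed at one context will inform decisions at distant ones. Zhang et al. (2021) proposed NeuralTS and proved a regret bound of $\tilde O(\tilde d\sqrt T)$, where $\tilde d$ is an effective dimension of the neural tangent kernel (NTK). Layered algorithms later reached $\tilde O(\sqrt{\tilde dT})$ (Kassraie & Krause, 2022), and Deb et al. (2023) showed that the bound for NeuralTS can exceed $T$.

These results concern upper bounds. They leave open whether NeuralTS does far better than its bound on instances that suit the network, such as a simple reward function on high-dimensional inputs. So we ask: *on which instances does NeuralTS beat a method that only averages nearby rewards?*

We make three contributions. First, we bound the regret of the unmodified algorithm from above and below, on each instance, by a deterministic quantity that we call the *certification cost* (Theorem 3.6). No distribution on the contexts is assumed, and no constant depends on the input dimension. To our knowledge, no earlier result describes the regret of a neural bandit algorithm in this way.

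Second, we prove that one nearest-neighbor rule is competitive with the certification cost (Theorem 3.7). It is therefore competitive with the *actual regret* of NeuralTS, instance by instance (Corollary 3.8). This remains true if NeuralTS is given the true reward function in place of its trained network.

Third, we show that the comparison cannot be reversed, that it fails for small exploration variance, and that exponential dependence on the number of arms is necessary (Section 5).

**Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\Phi$ for the standard normal distribution function. For kernels, $G\preceq G'$ means that $G'-G$ is positive semidefinite. Collections of contexts are counted with multiplicity.

## 2 Problem Setting and Proposed Algorithm

There are $K\ge2$ arms and $T$ rounds. The contexts $x_{t,k}\in\mathbb R^d$ are arbitrary unit vectors, fixed in advance. Playing arm $a_t$ yields $h(x_{t,a_t})+\xi_t$, where $|h|\le1$. Given the past and $a_t$, the noise satisfies $\mathbb E e^{u\xi_t}\le e^{u^2R^2}$ for all $u$. We take $R\ge1$. Write
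$$\Delta_{t,k}=\max_jh(x_{t,j})-h(x_{t,k}),\qquad \mathrm{Reg}=\sum_{t=1}^T\Delta_{t,a_t},$$
and let $Y_t$ be the contexts played before round $t$.

NeuralTS trains a ReLU network of depth $L\ge2$ and width $m$. Let $f_{t,k}$ be its prediction and $g_{t,k}$ its gradient at $x_{t,k}$. The algorithm plays the arm maximizing
$$\tilde r_{t,k}=f_{t,k}+\nu\sigma_{t,k}Z_{t,k},\tag{1}$$
where the $Z_{t,k}$ are fresh independent standard normals. Here $\sigma_{t,k}^2=\lambda g_{t,k}^\top U_{t-1}^{-1}g_{t,k}/m$, and $U_{t-1}$ is $\lambda I$ plus the sum of $gg^\top/m$ over the played contexts. With $\mathbf H$ the NTK matrix and $\mathbf h$ the reward vector of all $TK$ contexts, Zhang et al. prescribe
$$\lambda=1+\tfrac1T,\qquad \nu=B+R\sqrt{\log\det(I+\mathbf H/\lambda)+2+2\log(1/\delta)},\qquad B\ge\sqrt{2\mathbf h^\top\mathbf H^{-1}\mathbf h}.\tag{2}$$
We allow any $\lambda\ge1/T$ and $\nu>0$. Throughout, $\delta\in(0,1)$ and $\ell=\log(4T^3K^2L/\delta)$.

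Our comparison rule uses the metric
$$D(x,y)=\min\{L,\ L^2\|x-y\|_2\}.$$
Let $\mathcal B(x,r)$ be the open $D$-ball, and let $D_n(x;Y)$ be the distance from $x$ to its $n$-th nearest point in $Y$. For a bias scale $b>0$ and a noise scale $s>0$, define the *error bar*
$$w_{b,s}(x;Y)=\min\Big\{b\sqrt L,\ \min_{1\le n\le|Y|}\max\big\{b\sqrt{D_n(x;Y)},\ s/\sqrt n\big\}\Big\}.\tag{3}$$
It is nondecreasing in $b$ and $s$, and nonincreasing in $Y$. Its square is $b^2$-Lipschitz in $x$. Directly from (3), for $0<\epsilon\le b\sqrt L$,
$$w_{b,s}(x;Y)<\epsilon\iff|Y\cap\mathcal B(x,\epsilon^2/b^2)|>s^2/\epsilon^2.\tag{4}$$

**Algorithm 1 (Nearest-neighbor elimination, NN).** In each round $t$:

1. For each arm, set $v_{t,k}=w_{B,\,2R\sqrt\ell}(x_{t,k};Y_t)$.
2. If $v_{t,k}=B\sqrt L$, set $\hat h_{t,k}=0$. Otherwise take a minimizing $n$ in (3), and let $\hat h_{t,k}$ be the average reward observed at distance at most $D_n(x_{t,k};Y_t)$ from $x_{t,k}$.
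3. Play uniformly among the arms with $\hat h_{t,k}+3v_{t,k}\ge\max_j(\hat h_{t,j}-3v_{t,j})$.

The ingredients of this rule are standard (see Section 6). Our contribution is its comparison with NeuralTS.

## 3 Regret Analysis

**Definition 3.1** (Jacot et al., 2018). Let $\kappa_0(u)=\frac12+\frac1\pi\arcsin u$ and $\kappa_1(u)=\int_{-1}^u\kappa_0$. Set $\Sigma_1(u)=u$, $\Sigma_{l+1}=\kappa_1\circ\Sigma_l$, and
$$\Theta_L=\sum_{l=1}^L\Sigma_l\prod_{j=l}^{L-1}\kappa_0(\Sigma_j),\qquad\kappa=\tfrac12(\Theta_L+\Sigma_L).$$
The NTK is $\kappa(\langle x,y\rangle)$, and $\mathbf H$ is its Gram matrix.

If $\phi$ is a feature map of the NTK, the infinite-width posterior variance given $Y=(y_i)$ is
$$\sigma_\infty^2(x;Y)=\min_\alpha\Big\{\Big\|\phi(x)-\sum_i\alpha_i\phi(y_i)\Big\|^2+\lambda\|\alpha\|_2^2\Big\}.\tag{5}$$

**Assumption 3.2.** Either $L\ge3$, or $L=2$ and all inner products between contexts are at least $-0.9$.

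We make this assumption throughout. The restriction for $L=2$ holds, for example, for nonnegative features.

**Definition 3.3.** A policy of the form (1), with $f_{t,k}$ and $\sigma_{t,k}$ determined before the sampling in round $t$, is *calibrated* if, with probability at least $1-3\delta$, the following event $\mathcal E_t$ holds in every round:
$$\tfrac12\le\frac{\sigma_{t,k}}{\sigma_\infty(x_{t,k};Y_t)}\le2\quad\text{and}\quad|f_{t,k}-h(x_{t,k})|\le2\nu\sigma_{t,k}\qquad\text{for all }k.$$

**Lemma 3.4.** Under the hypotheses and parameter choices of Theorem 3.5 of Zhang et al. (2021), which include (2) and a sufficiently large polynomial width, NeuralTS is calibrated.

The oracle policy with $f_{t,k}=h(x_{t,k})$ and variance (5) is also calibrated, for every $\nu$.

Given error bars $w_1,\dots,w_K$ in round $t$, call arm $k$ *plausible* if
$$\Delta_{t,k}\le\Delta_{t,j}+w_j+w_k\qquad\text{for all }j.$$
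Let $G_t(w)$ be the largest gap of a plausible arm.

**Definition 3.5.** For $P\subseteq[T]\times[K]$, let $P_t$ be the contexts of the pairs in $P$ from rounds before $t$. The *certification cost* is
$$\mathcal C(b,s)=\min_P\Big\{\sum_{(t,k)\in P}\Delta_{t,k}+\sum_{t=1}^TG_t\big((w_{b,s}(x_{t,k};P_t))_k\big)\Big\}.$$

In words, a planner who knows the instance buys observations, each at the price of its gap. In every round it also pays the largest gap that its earlier observations cannot rule out. The cost is nondecreasing in $b$ and $s$.

For example, take two fixed contexts at distance $L$, with gap $\Delta\le\min\{s,b\sqrt L\}$. Then $\mathcal C$ has the familiar order $\min\{T\Delta,s^2/\Delta\}$. If instead every context is at distance $L$ from all earlier ones, observations are useless to the planner, however simple $h$ is.

**Theorem 3.6** (Regret on every instance). For any calibrated policy, the following hold with probability at least $1-6\delta$.

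(a) For all $b,s>0$, with $\chi=(b^2\sqrt\ell+s^2/\lambda)/\nu^2$,
$$\mathrm{Reg}+2\log(1/\delta)\ \ge\ e^{-CK(1+\chi)}\,\mathcal C(b,s).$$

(b) If $\nu\sqrt\lambda\ge1$, then
$$e^{-CK}\,\mathcal C\big(\nu\ell^{-1/4},\ \nu\sqrt\lambda\big)-2\log(1/\delta)\ \le\ \mathrm{Reg}\ \le\ C\ell^{3/4}\,\mathcal C\big(C\nu\sqrt\ell,\ C^K\nu\sqrt{\lambda\ell}\big).$$

**Theorem 3.7.** Suppose that on the contexts
$$|h(x)-h(y)|\le B\sqrt{D(x,y)}\quad\text{and}\quad|h(x)|\le B\sqrt L.\tag{6}$$
This holds for the $B$ in (2). Then, with probability at least $1-2\delta$,
$$\mathrm{Reg}_{\rm NN}\le160\,\mathcal C\big(80B,\ 300R\sqrt{K\ell}\big).$$

**Corollary 3.8.** Assume (6), and run Algorithm 1 and any calibrated policy on the same instance. With probability at least $1-8\delta$,
$$\mathrm{Reg}_{\rm NN}\le M\big(\mathrm{Reg}+2\log(1/\delta)\big),\qquad \log M=CK\Big(1+\frac{B^2\sqrt\ell+KR^2\ell/\lambda}{\nu^2}\Big).$$
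Under the tuning (2), $\log M\le CK\big(K+\min\{B/R,\sqrt\ell\}\big)$.

**Remark 3.9.** Under (2), with $K$ and $B/R$ fixed, $M$ is bounded independently of the horizon, the input dimension, the depth and the contexts. Even if $B/R$ grows, $M=T^{o(1)}$ for fixed $K$, $L$ and $\delta$.

**Remark 3.10.** Theorem 3.6(b) applies to both the trained network and the oracle. Knowing $h$ therefore gains nothing beyond the factors and the rescaling in that statement. The cost $\mathcal C$ can change sharply when its arguments change by logarithmic factors, and Proposition 5.2 shows that some rescaling is necessary.

## 4 Proof of the Main Theorems

The lemmas in this section are proved in Appendix A. The first relates the posterior variance to the error bars.

**Lemma 4.1.** For all contexts $x,y$, we have $\|\phi(x)-\phi(y)\|^2\le2D(x,y)$. For every collection $Y$ of at most $TK$ contexts and all $b,s>0$,
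$$\sigma_\infty^2(x;Y)\le3\,w_{1,\sqrt\lambda}(x;Y)^2,\qquad w_{b,s}(x;Y)^2\le C\big(b^2\sqrt\ell+s^2/\lambda\big)\,\sigma_\infty^2(x;Y).$$

The main difficulty is that the planner knows the future. It can buy an observation while its gap is tiny and use it later when the gaps are large. The next lemma, which is deterministic, shows that a learner keeps up provided that it samples arms whose gaps are small relative to their error bars.

Fix $b>0$ and $s,\gamma\ge1$, and write $w_{t,k}=w_{b,s}(x_{t,k};Y_t)$. Call the pair $(t,k)$ *live* if $\Delta_{t,k}\le w_{t,k}/\gamma$.

**Lemma 4.2.** Suppose that a sequence of plays satisfies the following, for some $Q\ge1$.

(i) In every round, $a_t$ is plausible for $(w_{t,k})_k$.

(ii) For every $t$ and every open ball $\mathcal B$ centered at a context, at most $Q(|Y_t\cap\mathcal B|+s^2)$ live pairs before round $t$ have their context in $\mathcal B$.

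Then $\mathrm{Reg}\le32\gamma\,\mathcal C(16b,\ 20\sqrt Q\,s)$.

Randomization supplies condition (ii). Let $\mathbb E_t$ denote expectation given everything before the sampling in round $t$.

**Lemma 4.3.** (a) For adapted $X_t\in[0,1]$ and $u>0$, with probability at least $1-e^{-u}$ we have $\sum_{i\le t}\mathbb E_iX_i\le2(\sum_{i\le t}X_i+u)$ for all $t$.

(b) Let $s^2\ge\ell$. Outside an event of probability $\delta$, the following holds: if every live arm in every round is played with conditional probability at least $p$, then (ii) holds with $Q=2/p$.

**Lemma 4.4.** Under (6), with probability at least $1-\delta$, Algorithm 1 satisfies $|\hat h_{t,k}-h(x_{t,k})|\le2v_{t,k}$ for all $t,k$.

**Proof of Theorem 3.6.** We work on the event that every $\mathcal E_t$ holds.

(a) By Lemma 4.1, $w_{t,k}\le\zeta\nu\sigma_{t,k}$ with $\zeta=C\sqrt\chi$. Let $k$ be a plausible arm attaining $G_t(w_t)$. Suppose that $Z_{t,k}>2+\zeta$, and that $Z_{t,j}<-2-\zeta$ for all $j\ne k$. Then
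$$\tilde r_{t,k}>h(x_{t,k})+w_{t,k}\ge h(x_{t,j})-w_{t,j}>\tilde r_{t,j}.$$
So $k$ is played with conditional probability at least $p=\Phi(-2-\zeta)^K\ge e^{-CK(1+\chi)}$, and $\mathbb E_t\Delta_{t,a_t}\ge pG_t(w_t)$.

Take $P$ to be the played pairs, and apply Lemma 4.3(a) to $\Delta_{t,a_t}/2$. Outside an event of probability $\delta$ that does not depend on $b$ or $s$,
$$\mathcal C(b,s)\le\mathrm{Reg}+\sum_tG_t(w_t)\le\mathrm{Reg}+\frac2p\big(\mathrm{Reg}+2\log(1/\delta)\big).$$

(b) The lower bound is (a) with $\chi=2$. For the upper bound, with probability at least $1-\delta$ all $|Z_{t,k}|$ are at most $\sqrt{2\ell}$. Lemma 4.1 then gives
$$|\tilde r_{t,k}-h(x_{t,k})|\le3\sqrt\ell\,\nu\sigma_{t,k}\le w_{t,k},\qquad\text{where } b=11\nu\sqrt\ell,\ \ s=b\sqrt\lambda.$$
Since $a_t$ maximizes $\tilde r_{t,k}$, condition (i) holds.

Lemma 4.1 also gives $w_{t,k}\le\gamma\nu\sigma_{t,k}$ with $\gamma=C\ell^{3/4}$. A live arm therefore has $\Delta_{t,k}\le\nu\sigma_{t,k}$. It is played whenever $Z_{t,k}>3$ and all other $Z_{t,j}<-3$. As $s^2\ge\ell$, Lemma 4.3(b) gives (ii) with $Q=2\Phi(-3)^{-K}$. Lemma 4.2 completes the proof. ∎

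**Proof of Theorem 3.7.** For any vector $z$, we have $|z^\top\mathbf h|^2\le(\mathbf h^\top\mathbf H^{-1}\mathbf h)(z^\top\mathbf Hz)$. Take $z$ to be a basis vector or a difference of two. Since $\kappa(1)=(L+1)/2$, Lemma 4.1 shows that (2) implies (6).

Set $b=5B$, $s=10R\sqrt\ell$ and $\gamma=5$, so that $w_{t,k}=5v_{t,k}$. On the event of Lemma 4.4, every arm that survives step 3 is plausible. A live arm satisfies
$$\hat h_{t,k}+3v_{t,k}\ge h(x_{t,k})+v_{t,k}\ge\max_jh(x_{t,j})\ge\max_j(\hat h_{t,j}-3v_{t,j}),$$
so it is played with probability at least $1/K$. Apply Lemmas 4.3(b) and 4.2 with $Q=2K$. ∎

**Proof of Corollary 3.8.** Use Theorem 3.6(a) with $b=80B$ and $s=300R\sqrt{K\ell}$, together with Theorem 3.7. Under (2),
$$\det(I+\mathbf H/\lambda)\ge1+\operatorname{tr}\mathbf H/\lambda\ge1+TKL/4.$$
Hence $\nu^2\ge B^2+R^2\ell/3\ge BR\sqrt\ell$. It follows that $B^2\sqrt\ell/\nu^2\le\min\{B/R,\sqrt\ell\}$ and $R^2\ell/(\lambda\nu^2)\le3$. ∎

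## 5 Examples

In this section $L$ and $R$ are fixed, constants may depend on them, $\lambda\in[1,2]$, $\delta=1/T$, and $T$ is large. A *fresh* vector is a basis vector not used before. Linear functions belong to the NTK's reproducing kernel Hilbert space, because the linear coefficient of $\kappa$ is positive.

*Infinite-width NeuralTS* uses the variance (5) and weights the observed rewards by the minimizing $\alpha$. Without noise, Cauchy–Schwarz bounds its prediction error by $\|h\|_\kappa\,\sigma_\infty$.

### 5.1 The comparison cannot be reversed

**Proposition 5.1.** There is a two-armed instance with $B=O(1)$ on which, with probability $1-O(1/T)$, Algorithm 1 has regret $O(\log T)$ and any given calibrated policy tuned by (2) has regret $\Omega(T)$.

*Proof.* On the unit sphere of $\mathbb R^4$, let $h(x)=\langle e_1,x\rangle$. Place the contexts of arm $k$ within Euclidean distance $0.1$ of $e_k$, at mutual distances at least $cT^{-1/3}$. The second arm always has gap at least $0.8$.

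By Lemma 4.1, each context has variance at least $cT^{-1/3}/\sqrt\ell$ given any of the others. Expanding the determinant by Schur complements gives $\nu^2\ge cT^{2/3}/\sqrt\ell$. For $b=\nu\ell^{-1/4}$, every error bar is then at least $cT^{1/6}/\sqrt\ell\ge2$. So $\mathcal C(b,s)\ge0.8T$, and Theorem 3.6(b) gives linear regret.

For the $b,s$ of Theorem 3.7, split the contexts into $O(1)$ cells of diameter at most $1/(16b^2)$. Buy the first $\lceil16s^2\rceil$ pairs of each cell. In a round with no purchase, both error bars are at most $1/4$, so $G_t=0$. Hence $\mathcal C(b,s)=O(s^2)=O(\log T)$. ∎

### 5.2 The network can help when $\nu$ is small

**Proposition 5.2.** There is a noiseless two-armed instance with $\|h\|_\kappa=O(1)$ such that $\mathcal C(1,s)\ge c\sqrt T$ for all $s$, and $\mathbb E\,\mathrm{Reg}_{\rm NN}\ge c\sqrt T$. On this instance, for every $\nu>0$, infinite-width NeuralTS has
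$$\mathbb E\,\mathrm{Reg}\le2\sqrt T\exp\big(-c\sqrt{\log T}/\nu^2\big).$$

The policy is calibrated here when $\nu\ge\|h\|_\kappa$. So the term $b^2\sqrt\ell/\nu^2$ in Theorem 3.6(a) has the right order. For $\nu\le(\log T)^{-1/4}$, NeuralTS beats Algorithm 1 by a polynomial factor.

*Proof.* Let $h(x)=\langle e_0,x\rangle$. The instance ends with $\lfloor\sqrt T\rfloor$ test rounds. Each offers $(e_0+e)/\sqrt2$ and $(-e_0+e')/\sqrt2$, with $e,e'$ fresh. Put $q=\lfloor(\log T)/20\rfloor$, $N=100^q$, and $\tau_i=2^{-i/q}$ for $q\le i\le2q$.

For each test context $x$ and each $i$, include $N$ earlier rounds in which both arms have the form $\tau_ix+\sqrt{1-\tau_i^2}\,e$, each with its own fresh $e$. These rounds have zero gaps and number fewer than $T/2$. Fill the remaining rounds with fresh vectors.

A test context is at $D$-distance $L$ from every other context. So in a test round both arms are plausible for $b=1$, and Algorithm 1 plays uniformly. This proves the two lower bounds.

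To bound the variance at $x$, consider the polynomial
$$p(z)=\Pr\big(\mathrm{Bin}(2q,z)\ge q\big)=\sum_{i=q}^{2q}c_iz^i.$$
Expanding the binomial terms shows that $\sum_i|c_i|\le9^q$. In (5), give weight $c_i/N$ to each played context attached to $(x,i)$. Writing $\kappa(u)=\sum_jk_ju^j$, we get
$$\sigma_\infty^2(x;Y_t)\le\sum_jk_j\big(1-p(2^{-j/q})\big)^2+(L+\lambda)\,81^q/N.$$
For $j\le q/3$ we have $2^{-j/q}\ge3/4$, and Hoeffding's inequality gives $1-p(2^{-j/q})\le e^{-q/4}$. The coefficients of $\kappa$ are at most those of $\Theta_L$, so Lemma B.2 gives $\sum_{j>q/3}k_j\le C/\sqrt q$.

Thus $\sigma_\infty^2\le C/\sqrt{\log T}$ at both test contexts. The true gap is $\sqrt2$, so the predicted gap is at least $1$. The Gaussian tail bound finishes the proof. ∎

### 5.3 Exponential dependence on $K$ is necessary

**Proposition 5.3.** Fix $K$, $\nu$ and $b$. There are noiseless instances on which infinite-width NeuralTS is calibrated and, for all $s$, $\mathcal C(b,s)=\Omega(T)$ and $\mathbb E\,\mathrm{Reg}\le2^{2-K}\mathcal C(b,s)$.

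*Proof.* Take a small constant $\tau>0$ and $h(x)=-b\sqrt\tau\langle e_0,x\rangle$. Call $\sqrt{1-\tau^2}\,e_0+\tau e$, with $e$ fresh, a *bad* context. In the first half of the rounds, all arms are bad. Each later round has one bad arm and $K-1$ fresh vectors.

A bad context is at distance at least $\tau$ from all others, so it is always plausible. Hence $\mathcal C(b,s)$ is at least the sum of the bad arms' gaps over the second half.

In that half, for $T\ge1/\tau$, the bad arm has variance $O(\tau)$ by Lemma 4.1. A fresh vector has variance at least $\kappa(1)-\kappa(0)>0$. All predictions, and $\|h\|_\kappa$, are $O(b\sqrt\tau)$. As $\tau\to0$, the policy becomes calibrated and its probability of playing the bad arm tends uniformly to $2^{1-K}$. ∎

## 6 Related Work

The neural tangent approach to bandits is due to Zhou et al. (2020) and Zhang et al. (2021). Kassraie & Krause (2022) and Salgia et al. (2022) obtain better upper bounds with modified algorithms, and Ma & Scarlett (2026) prove a minimax lower bound for general kernels. Deb et al. (2023) bound the *guarantee* of NeuralTS from below, whereas Theorem 3.6 bounds its regret. Precise descriptions of Thompson Sampling on a given instance are available for multi-armed bandits (Han, 2026).

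The ReLU NTK and the Laplace kernel have the same function space on the sphere (Chen & Xu, 2021), and local methods are known to attain good worst-case rates for Matérn classes (Lee et al., 2022). Neither fact compares two algorithms on a single instance.

Lemma 4.1 is a noisy, dimension-free form of strong local nondeterminism (Pitt, 1978). Its proof borrows the use of high-degree terms of a power series from work on the smallest NTK eigenvalue (Nguyen et al., 2021); see also Karhadkar et al. (2024). We recall that a $\sqrt{\log}$ loss has appeared in that literature too, and we claim no credit for it.

Algorithm 1 combines adaptive nearest-neighbor confidence intervals (Reeve et al., 2018) with arm elimination (Perchet & Rigollet, 2013). Slivkins (2014) gives instance-dependent upper bounds for metric contextual bandits. The certification cost is a finite-time relative of the allocation programs of Graves & Lai (1997) and Hao et al. (2020). The charging argument in Lemma 4.2 is in the spirit of online facility location (Meyerson, 2001).

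## 7 Conclusions

For a fixed number of arms, the regret of calibrated NeuralTS is governed by gaps and distances. Under its theoretical tuning, a nearest-neighbor rule matches it on every instance in the sense of Corollary 3.8. The variance does not shrink enough away from the data for accurate predictions there to be used.

This does not contradict the experiments of Zhang et al., which use $\nu\le0.1$, a narrow network and a diagonal approximation of $U_t$. Our results do not cover variances outside the neural tangent regime, and they give no lower bound for deterministic rules such as NeuralUCB. For many arms, Proposition 5.3 shows that a finer quantity than $\mathcal C$ is needed.

## Appendix A: Proof of Lemmas in Sections 3 and 4

### A.1 Proof of Lemma 4.1

The first claim follows from Lemma B.1. In (5), the choice $\alpha=0$ gives $\sigma_\infty^2\le L$. Equal weights on the $n$ nearest points give $\sigma_\infty^2\le2D_n+\lambda/n$, by convexity. This proves the upper bound on the variance.

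For the lower bound, we extract a localized kernel from the NTK. The functions $\kappa_0$ and $\kappa_1$ have nonnegative Taylor coefficients, so each summand of $\Theta_L$ is a positive semidefinite kernel. Define $L'$ and $v$ as follows.

- If $L\ge3$, put $L'=L-1$ and $v(x,y)=\kappa_1(\langle x,y\rangle)$. Dropping the first summand of $\Theta_L$ leaves $\Theta_{L'}(v)$. By convexity, $0\le\kappa_1(u)\le(1+u)/2$.
- If $L=2$, put $L'=2$ and $v(x,y)=\langle x,y\rangle$, which is at least $-0.9$.

In both cases,
$$\Theta_{L'}(v)\preceq2\kappa,\qquad v(x,x)=1,\qquad|v(x,y)|\le1-\frac{D(x,y)^2}{4L^4}.$$

Let $\epsilon=w_{b,s}(x;Y)$ and $r=\epsilon^2/b^2\le L$. Let $F$ be the part of the power series $\Theta_{L'}(v)$ of degree at least $n_0=2L^4\ell/r^2$ in $v$. Then $F\preceq2\kappa$. Since $n_0\ge2L^2$, Lemma B.2 gives $A:=F(x,x)\ge cr/\sqrt\ell$. The function $\psi(y)=F(x,y)/A$ satisfies
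$$\psi(y)^2\le|v(x,y)|^{2n_0}\le\exp\big(-\ell D(x,y)^2/r^2\big).$$

Let $\phi_F$ be a feature map of $F$, let $\alpha$ attain (5), and put $e=\phi_F(x)-\sum_i\alpha_i\phi_F(y_i)$. Then
$$1=\frac{\langle e,\phi_F(x)\rangle}A+\sum_i\alpha_i\psi(y_i),\qquad\tfrac12\|e\|^2+\lambda\|\alpha\|_2^2\le\sigma_\infty^2.$$
By (4), at most $s^2/\epsilon^2$ points of $Y$ lie in $\mathcal B(x,r)$. Cauchy–Schwarz therefore gives
$$\sigma_\infty^{-2}\le\frac2A+\frac1\lambda\sum_i\psi(y_i)^2\le\frac{C\sqrt\ell}r+\frac{s^2}{\lambda\epsilon^2}+\frac{TKe^{-\ell}}\lambda.$$
The last term is at most $1/L\le1/r$, because $\lambda\ge1/T$. Multiplying by $\epsilon^2$ proves the claim. ∎

### A.2 Proof of Lemma 4.2

Let $P$ attain $\mathcal C(16b,20\sqrt Qs)$, and let $w'_{t,k}$ be its error bars.

**Witnesses.** Consider a round with $g=\Delta_{t,a_t}>0$. If $w_{t,a_t}\ge g/4$, set $W_t=\{a_t\}$. Otherwise set
$$W_t=\{j:\Delta_{t,j}\le g/(4\gamma)\}.$$
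In the second case, (i) gives $w_{t,j}\ge g/2$ for each $j\in W_t$, so these pairs are live. In both cases, every member of $W_t$ is live or played, and has error bar at least $g/4$.

Call the round *type I* if $w'_{t,j}\ge g$ for all $j\in W_t$, and *type II* otherwise.

**Type I rounds.** If $W_t=\{a_t\}$, then $a_t$ is plausible for $w'_t$. Otherwise let $k$ have the smallest gap outside $W_t$, so that $g/(4\gamma)<\Delta_{t,k}\le g$. This arm is plausible for $w'_t$, since $\Delta_{t,k}\le w'_{t,j}$ for $j\in W_t$ and $\Delta_{t,k}\le\Delta_{t,j}$ for $j\notin W_t$. The regret of type I rounds is thus at most $4\gamma\sum_tG_t(w'_t)$.

**Type II rounds.** Choose a member of $W_t$ with $w'_{t,j}<g$, and call its context $z_t$. Assign the round the level $\epsilon\in\{1/2,1/4,\dots\}$ for which $4\epsilon\le g<8\epsilon$. Fix a level, and put $r=\epsilon^2/b^2$ and $n=s^2/\epsilon^2\ge4$.

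Since $w_{b,s}(z_t;Y_t)\ge\epsilon$, we have $\epsilon\le b\sqrt L$, and (4) gives $|Y_t\cap\mathcal B(z_t,r)|\le n$. By (ii), and since $s^2\le n/4$,
$$1+\#\{\text{live or played pairs before }t\text{ in }\mathcal B(z_t,r)\}\le1+n+\tfrac54Qn\le3Qn.\tag{7}$$

The planner's error bar at $z_t$ is below $8\epsilon$. By (4), more than $400Qs^2/(64\epsilon^2)>6Qn$ pairs of $P$ before round $t$ lie in $\mathcal B(z_t,r/4)$. By (7), at least $3Qn$ of them are not live. For such a pair $(u,j)$, monotonicity and the Lipschitz property give
$$w_{u,j}^2\ge w_{b,s}(x_{u,j};Y_t)^2\ge\epsilon^2-b^2r/4=\tfrac34\epsilon^2.$$
Its gap therefore exceeds $\epsilon/(2\gamma)$. So $\mathcal B(z_t,r/4)$ contains at least $3Qn$ pairs of $P$ with gap above $\epsilon/(2\gamma)$.

Now process the type II rounds of this level backwards in time. Select the latest remaining round $t$, delete every remaining round $u$ with $z_u\in\mathcal B(z_t,r)$, and repeat. By (7), each step deletes at most $3Qn$ rounds, including $t$. The selected centers are at least $r$ apart, so their balls of radius $r/4$ are disjoint. Hence
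$$\#\{\text{type II rounds of level }\epsilon\}\le\#\{(u,j)\in P:\Delta_{u,j}>\epsilon/(2\gamma)\}.$$
Summing over the dyadic levels, the regret of type II rounds is at most
$$\sum_{(u,j)\in P}\ \sum_{\epsilon<2\gamma\Delta_{u,j}}8\epsilon\ \le\ 32\gamma\sum_{(u,j)\in P}\Delta_{u,j}.$$
Adding the two types proves the lemma. ∎

### A.3 Proof of Lemma 4.3

(a) On $[0,1]$ we have $e^{-x}\le1-x/2$. So $\exp\big(\sum_{i\le t}(\frac12\mathbb E_iX_i-X_i)\big)$ is a supermartingale, and Ville's inequality applies.

(b) Balls centered at contexts cut out at most $(TK)^2$ distinct sets of pairs, and these sets are deterministic. For each set, apply (a) with $u=\ell$ to the indicator that the played pair belongs to it. The conditional mean of this indicator is at least $p$ times the number of live pairs of that round in the set. A union bound finishes the proof. ∎

### A.4 Proof of Lemma 4.4

If $v_{t,k}=B\sqrt L$, the claim follows from (6). For the other case, fix one of the at most $(TK)^2$ sets cut out by closed balls centered at contexts, and fix $N\le T$. By the exponential supermartingale bound, the first $N$ noise terms observed in this set have a sum exceeding $2R\sqrt{N\ell}$ in absolute value with probability at most $2e^{-\ell}$. The union of these events has probability at most $\delta$.

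The algorithm averages $N\ge n$ rewards from contexts within distance $D_n$. Outside that union, its error is at most $B\sqrt{D_n}+2R\sqrt{\ell/n}\le2v_{t,k}$. ∎

### A.5 Proof of Lemma 3.4

We use three results of Zhang et al. (2021), each valid with probability at least $1-\delta$. The first rests on a self-normalized bound of the kind proved by Abbasi-Yadkori et al. (2011).

1. Their Lemma 4.3, with the width and number of gradient steps chosen in the proof of their Theorem 3.5, gives $|f_{t,k}-h(x_{t,k})|\le\nu\sigma_{t,k}+1/(6T)$.
2. Their Lemma B.4 gives $|\sigma_{t,k}-\bar\sigma_{t,k}|\le C\sqrt{\log m}\,T^{7/6}m^{-1/6}\lambda^{-2/3}L^{9/2}$, where $\bar\sigma^2$ is (5) computed from the gradient features at initialization.
3. Their Lemma C.5 shows that the Gram matrix of those features is within $TK\epsilon$ of $\mathbf H$ in Frobenius norm, once $m\ge CL^6\epsilon^{-4}\log(TKL/\delta)$.

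Since $\|\phi(y)\|^2=\kappa(1)\ge1$ for all contexts and $\lambda\ge1$, we have
$$\sigma_\infty^2(x;Y_t)\ge\frac{\lambda\kappa(1)}{\lambda+(t-1)\kappa(1)}\ge\frac1T.$$
Changing the Gram matrix by $\eta$ in spectral norm changes the objective in (5) by at most $\eta(1+\|\alpha\|_2^2)$. This is at most $\eta(T+1)$ times the objective. So for polynomially large $m$, items 2 and 3 give $\frac12\le\sigma_{t,k}/\sigma_\infty\le2$. Then $\nu\sigma_{t,k}\ge1/(2\sqrt T)$, and item 1 gives the bound on the mean. ∎

## Appendix B: Proof of Auxiliary Lemmas

**Lemma B.1.** For $L\ge2$, unit vectors $x,y$, $u=\langle x,y\rangle$ and $D=D(x,y)$,
$$D/40\le L-\Theta_L(u)\le L^2\|x-y\|_2,\qquad\kappa(1)-\kappa(u)\le D.$$

*Proof.* Assume $x\ne y$. Let $\eta_l=\sqrt{2(1-\Sigma_l(u))}$ and $\eta=\eta_1=\|x-y\|_2$. Comparing arcs with chords gives
$$\eta_l/\pi\le1-\kappa_0(\Sigma_l)\le\eta_l/2.$$
Since $1-\kappa_1(u)=\int_u^1\kappa_0$, we obtain
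$$\eta_l^2\ge\eta_{l+1}^2\ge\eta_l^2(1-\eta_l/3)\ge\eta_l^2(1+\eta_l/2)^{-2},$$
where the last step uses $\eta_l\le2$. Hence $1/\eta_{l+1}\le1/\eta_l+1/2$, and so $\eta_L\ge\eta/(1+L\eta/2)\ge2D/(3L^2)$.

The $l$-th summand of $\Theta_L$ is therefore at most $e^{-z_l}$, where $z_l=2(L-l)D/(3\pi L^2)\le1$. It follows that
$$L-\Theta_L\ge\sum_lz_l/2\ge D/(12\pi)\ge D/40.$$

For $a,a'\le1$ we have $1-aa'\le(1-a)+(1-a')$. Thus
$$L-\Theta_L\le\sum_l\big(\eta^2/2+(L-l)\eta/2\big)\le L^2\eta.$$
Since $1-\Sigma_L\le\eta$, this gives $\kappa(1)-\kappa(u)\le L^2\eta$. Finally, $\Theta_L\ge-1$ and $\Sigma_L\ge0$ give $\kappa(1)-\kappa(u)\le(L+2)/2\le L$. ∎

**Lemma B.2.** Let $L\ge2$ and write $\Theta_L(u)=\sum_j\theta_ju^j$. For every real $n\ge2L^2$,
$$cL^2/\sqrt n\ \le\ \sum_{j\ge n}\theta_j\ \le\ 3L^2/\sqrt n.$$

*Proof.* Let $S$ be the tail sum, and put
$$\omega(z)=L-\Theta_L(1-z)=\sum_j\theta_j\big(1-(1-z)^j\big).$$
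For $z\le1/(2L^2)$, Lemma B.1 gives $L^2\sqrt{2z}/40\le\omega(z)\le L^2\sqrt{2z}$. The upper bound follows from $S\le2\omega(1/n)$.

Let $N=160^2n$. For $j<n$,
$$1-(1-1/N)^j\le\frac jN\le\frac{2n}N\big(1-(1-1/n)^j\big).$$
Consequently,
$$S\ \ge\ \omega(1/N)-\frac{2n}N\,\omega(1/n)\ \ge\ \Big(\frac1{6400}-\frac1{12800}\Big)L^2\sqrt{2/n}.\qquad∎$$
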